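# Convergence Rates of the Incremental Skip-gram Model with Negative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental training of the skip-gram model with negative sampling (SGNS) draws negative samples from running word counts raised to a power $\alpha\in(0,1]$. This paper bounds the gap between the batch loss of the incremental optimum and the optimal batch loss, strengthening the convergence theorem of Kaji and Kobayashi (2017). The gap vanishes almost surely for every stationary stream over a finite vocabulary. Under a variance condition that covers independent words and finite irreducible Markov chains, it is $O_P(n^{-1/2})$ after $n$ words. If the embeddings are also norm-bounded, its expectation is $O(\sqrt{V/n}+V/n^{\alpha})$ for a vocabulary of size $V$, whatever the word frequencies and the dimension. Both rates are attained when the window size, the dimension, and the number of negative samples equal one, provided that the norm bound and the variance constant are large. For $\alpha<1$, arbitrary values of these three hyperparameters, and a finite norm bound that is not too small, the worst-case gap vanishes if and only if $n/V^{1/\alpha}\to\infty$.

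## 1 Introduction

SGNS (Mikolov et al., 2013) computes its noise distribution from the whole corpus before training starts. Kaji and Kobayashi (2017) removed this preliminary pass by using, at each position, only the counts seen so far. Their main theorem states that the batch loss of the resulting optimum converges in probability to the optimal batch loss.

That theorem does not say how much data is needed. It fixes the vocabulary size $V$, and its moment calculation bounds the difference of the two objectives only by order $V^2\sqrt{\log(n)/n}$. The calculation assumes independent words and the exponent $\alpha=1$; the usual choice $\alpha=3/4$ is handled by a Taylor approximation without an error bound. In addition, the moments are computed for a fixed parameter and then applied to minimizers that depend on the data.

This paper gives an analysis that covers dependent words, data-dependent minimizers, and every $\alpha\in(0,1]$. We first show that stationarity alone yields almost sure convergence on a finite vocabulary. Under a variance condition, we then obtain the rate $n^{-1/2}$ in probability for unconstrained embeddings. Our main result is that, under the same condition, the expected gap for norm-bounded embeddings is

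$$O\Big(\sqrt{V/n}+V/n^{\alpha}\Big),$$

uniformly in the word frequencies and the dimension. Section 3 contains the precise statements.

Two families of streams are constructed to examine whether these bounds can be improved. They match both rates when the window size, the dimension, and the number of negative samples equal one, and the norm bound and the variance constant are large. For $\alpha<1$ and a finite norm bound that is not too small, the second family also shows that $n\gg V^{1/\alpha}$ is necessary in the worst case for all values of those hyperparameters. The standard smoothing therefore requires $n\gg V^{4/3}$, whereas $n\gg V$ suffices without smoothing.

Like the original theorem, our results concern optimal solutions of objectives built from exact counts. They do not address whether stochastic gradient descent finds those solutions.

## 2 Batch and Incremental SGNS Overview

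This section fixes the notation for the two objectives.

Let $w_1,w_2,\dots$ be words from a vocabulary of size $V$. Each word $w$ has a target vector $\mathbf t_w$ and a context vector $\mathbf c_w$ in $\mathbb R^d$, and $\theta$ collects all of them. Every vector is restricted to Euclidean norm at most $R\in(0,\infty]$. The unconstrained case $R=\infty$ is the original setting. We write

$$s_{wv}=\mathbf t_w\cdot\mathbf c_v,\qquad \ell(s)=\log(1+e^s).$$

Let $f_i(v)$ be the count of $v$ among the first $i$ words, and put

$$p_i(v)=\frac{f_i(v)}{i},\qquad Z_i=\sum_v f_i(v)^\alpha,\qquad q_i(v)=\frac{f_i(v)^\alpha}{Z_i}.$$

For window size $c$, the co-occurrence weights are

$$P_{wv}=\frac{1}{2cn}\,\big|\{(i,j):1\le i,j\le n,\ 0<|i-j|\le c,\ w_i=w,\ w_j=v\}\big|.$$

Row $v$ and column $v$ of $P$ each sum to at most $p_n(v)$.

Following Levy and Goldberg (2014), we group the loss by word pairs. With $k\ge1$ negative samples, let

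$$\mathcal L(\theta;P,N)=\sum_{w,v}\big[P_{wv}\,\ell(-s_{wv})+kN_{wv}\,\ell(s_{wv})\big].$$

The batch objective $\mathcal L_{\rm B}$ and the incremental objective $\mathcal L_{\rm I}$ use, respectively,

$$N^{\rm B}=p_n\otimes q_n,\qquad N^{\rm I}=\frac1n\sum_{i=1}^n\mathbf 1_{w_i}\otimes q_i,$$

where $\mathbf 1_w$ is the point mass at $w$. These are the objectives of Kaji and Kobayashi divided by $2c$, with positive pairs that leave the corpus omitted.

Throughout, $\|\cdot\|_1$ is the entrywise norm, $C$ denotes an absolute constant, and $C_\alpha$ depends only on $\alpha$.

## 3 Theoretical Analysis

We first define the optimality gap (Section 3.1) and prove its almost sure convergence (Section 3.2). Estimates on the noise distribution (Section 3.3) then lead to rates without and with a norm bound (Sections 3.4 and 3.5). Mini-batches are treated last (Section 3.6).

### 3.1 Optimality gap

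Minimizers need not exist when $R=\infty$, so we allow a small tolerance. A parameter is *$\eta$-optimal* for an objective if its value is within $\eta$ of the infimum.

**Definition 1.** Let $\hat\theta$ be any function of the data that is $1/n$-optimal for $\mathcal L_{\rm I}$. The *gap* is

$$\mathcal E_n=\mathcal L_{\rm B}(\hat\theta)-\inf_\theta\mathcal L_{\rm B}(\theta).$$

All upper and lower bounds below hold for every such choice of $\hat\theta$, including exact minimizers when they exist.

Note that $\mathbb E[\mathcal E_n]$ cannot be bounded in general when $R=\infty$. Take $V=d=2$ and the data $x,y,y,\dots,y$, which has positive probability under independent sampling. Then $N^{\rm I}_{xy}=0<N^{\rm B}_{xy}$. Increasing $s_{xy}$ alone lowers $\mathcal L_{\rm I}$ and sends $\mathcal L_{\rm B}$ to infinity. For this reason, our bounds in expectation assume $R<\infty$.

### 3.2 Stationary streams

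Since every term of the loss is nonnegative, the two objectives can be compared by their ratio. This comparison is uniform in $\theta$.

**Theorem 1.** *For every stationary stream over a finite vocabulary, every $\alpha\in(0,1]$, and all $c,k,d$ and $R\le\infty$, we have $\mathcal E_n\to0$ almost surely.*

*Proof.* By Birkhoff's ergodic theorem, $p_i$ converges almost surely to $p_\infty$, the conditional law of a word given the invariant $\sigma$-field. For every $j$ and $v$,

$$\Pr[w_j=v,\ p_\infty(v)=0]=\mathbb E\big[p_\infty(v)1\{p_\infty(v)=0\}\big]=0.$$

Hence, almost surely, words with $p_\infty(v)=0$ never occur. Their rows and columns vanish in both $N^{\rm B}$ and $N^{\rm I}$.

We also have $q_i\to q_\infty\propto p_\infty^\alpha$. Each remaining entry of both matrices therefore converges to $p_\infty(w)q_\infty(v)>0$. Thus, for large $n$, there are $\gamma_n\to1$ with $\gamma_n\ge1$ and $\gamma_n^{-1}\mathcal L_{\rm B}\le\mathcal L_{\rm I}\le\gamma_n\mathcal L_{\rm B}$ for all $\theta$. Because $\mathcal L_{\rm B}(0)\le(1+k)\log2$,

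$$\mathcal E_n\le(\gamma_n^2-1)(1+k)\log2+\gamma_n/n\to0.\qquad\square$$

### 3.3 Noise distribution

A rate requires a quantitative assumption on the dependence between words.

**Definition 2.** For $\tau\ge1$, a stationary stream is *$\tau$-regular* if, for every real function $g$ and every $i$,

$$\operatorname{Var}\Big[\sum_{j=1}^i g(w_j)\Big]\le\tau\, i\,\mathbb E[g(w_1)^2].$$

Independent, identically distributed words have $\tau=1$. Any function of a stationary, irreducible, finite Markov chain is $\tau$-regular for some $\tau$.

Let $\mu$ be the law of $w_1$, with words of probability zero discarded, and let $\mu_{\min}=\min_v\mu_v$. Define

$$S=\sum_v\mu_v^\alpha,\qquad \pi_v=\frac{\mu_v^\alpha}{S},\qquad z_i=\frac{Z_i}{S\,i^\alpha},\qquad \bar q=\frac1n\sum_{i=1}^nq_i,$$

$$a_i=\sqrt{\frac{\tau V}{i}},\qquad b_i=V\Big(\frac\tau i\Big)^{\alpha},\qquad H_i=\sum_v\pi_v\min\Big\{1,\frac{\tau}{i\mu_v}\Big\},\qquad\bar H=\frac1n\sum_{i=1}^nH_i.$$

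Since $S\ge1$ and $\min\{1,x\}\le x^\alpha$, we have $H_i\le SH_i\le b_i$. For any interval $I$ of positions, the Cauchy–Schwarz inequality gives

$$\mathbb E\Big\|\sum_{i\in I}(\mathbf 1_{w_i}-\mu)\Big\|_1^2\le\tau V|I|.\tag{1}$$

We measure the error of a distribution $x$ by two convex functions, the second of which is the triangular discrimination:

$$Q(x)=\sum_v\mu_v\Big|\frac{x_v}{\pi_v}-1\Big|,\qquad T(x)=\sum_v\frac{(x_v-\pi_v)^2}{x_v+\pi_v}.$$

**Lemma 2.** *For a $\tau$-regular stream and every $i$:*

1. $\mathbb E\,T(q_i)\le16H_i$ *and* $\mathbb E\|q_i-\pi\|_1^2\le32H_i$.
2. $\mathbb E[z_i]\le1$ *and* $\mathbb E[1/z_i]\le2+24b_i$.
3. *The linearization $l_i(v)=\pi_v+\alpha\frac{\pi_v}{\mu_v}(p_i(v)-\mu_v)$ satisfies*
$$\mathbb E\|q_i-l_i\|_1\le2H_i+\Big(\frac\tau i\sum_v\frac{\pi_v^2}{\mu_v}\Big)^{1/2}.$$
4. $\mathbb E\,Q(q_i)\le32(a_i+b_i)$ *and* $\mathbb E\,Q(q_i)\le3\sqrt{\tau/(i\mu_{\min})}+24SH_i$.

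*Proof.* See Appendix A.1. $\square$

The next lemma shows that incremental training is close to batch training with the single noise distribution $\bar q$.

**Lemma 3.** *For a $\tau$-regular stream with $b_n\le1$ and every integer $J\ge1$,*

$$\mathbb E\|N^{\rm I}-p_n\otimes\bar q\|_1\le C\Big(\frac1J+a_n\sqrt{J\bar H}\Big).$$

*Proof.* See Appendix A.2. $\square$

### 3.4 Unconstrained case

Even without a norm bound, optimality limits the loss that each context word can carry.

**Theorem 4.** *Fix a $\tau$-regular stream, $\alpha\in(0,1]$, and any $c,k,d$ and $R\le\infty$. For every $x>0$,*

$$\limsup_{n\to\infty}\ \Pr\Big[\mathcal E_n>x\,k\sqrt{\frac{\tau}{n\mu_{\min}}}\Big]\le\frac Cx.$$

*Proof.* Let $\theta^*$ be $1/n$-optimal for $\mathcal L_{\rm B}$. Setting $\mathbf c_v=0$ cannot improve either solution by more than $1/n$. Hence, for both $(\hat\theta,N^{\rm I})$ and $(\theta^*,N^{\rm B})$,

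$$k\sum_wN_{wv}\ell(s_{wv})\le\Big(p_n(v)+k\sum_wN_{wv}\Big)\log2+\frac1n.$$

By (1), $p_\infty=\mu$ in the proof of Theorem 1, so both matrices converge to $\mu\otimes\pi$. As $\log2<1$, with probability tending to one both solutions satisfy

$$0\le k\sum_wp_n(w)\ell(s_{wv})\le k+\mu_v/\pi_v\quad\text{for all }v.\tag{2}$$

In particular, all their values $\ell(s_{wv})$ are $O_P(1)$.

Since $H_i\le\tau/(i\mu_{\min})$, we have $\bar H=O(\log(n)/n)$. Lemma 3 with $J=\lceil n^{2/3}\rceil$ gives $\|N^{\rm I}-p_n\otimes\bar q\|_1=o_P(n^{-1/2})$.

Put $\Delta\mathcal L=\mathcal L_{\rm B}-\mathcal L_{\rm I}$. As in Lemma 4 of Kaji and Kobayashi, optimality gives $\mathcal E_n\le\Delta\mathcal L(\hat\theta)-\Delta\mathcal L(\theta^*)+2/n$. By (2),

$$\mathcal E_n\le\sum_v\Big(k+\frac{\mu_v}{\pi_v}\Big)|q_n(v)-\bar q(v)|+o_P(n^{-1/2}).$$

The sum is at most $k\|q_n-\pi\|_1+k\|\bar q-\pi\|_1+Q(q_n)+Q(\bar q)$. By convexity and parts 1 and 4 of Lemma 2, its expectation is at most $Ck\sqrt{\tau/(n\mu_{\min})}+O(\log(n)/n)$. Markov's inequality finishes the proof. $\square$

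### 3.5 Norm-bounded case

We now allow arbitrarily rare words. Let $R<\infty$ and $\Lambda=\ell(R^2)\le1+R^2$, so that $0\le\ell(\pm s_{wv})\le\Lambda$.

#### 3.5.1 Changing the noise distribution

Bounding $\Delta\mathcal L$ uniformly through part 1 of Lemma 2 would give only the order $\sqrt{b_n}$. To do better, we observe that a word whose noise probability far exceeds its frequency acts mainly as a negative sample. At an optimum, all such words have nearly the same negative loss, so moving noise among them costs little.

For distributions $x$ and $y$, let $\mathcal L_x=\mathcal L(\cdot\,;P,p_n\otimes x)$ and

$$D(x,y)=\sum_vp_n(v)\frac{|x_v-y_v|}{x_v+y_v}+\sum_v\frac{(x_v-y_v)^2}{x_v+y_v},$$

where $0/0=0$.

**Lemma 5.** *If $\theta$ is $\eta$-optimal for $\mathcal L_x$, then it is $(2\eta+6k\Lambda D(x,y))$-optimal for $\mathcal L_y$.*

*Proof.* Let $h(\mathbf c)=\sum_wp_n(w)\ell(\mathbf t_w\cdot\mathbf c)$, and let $\mathbf c^\circ$ minimize $h$ on the ball of radius $R$. Put $g_v=h(\mathbf c_v)-h(\mathbf c^\circ)\in[0,\Lambda]$. Since $x$ and $y$ both sum to one,

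$$\mathcal L_y(\theta)-\mathcal L_x(\theta)=k\sum_v(y_v-x_v)g_v.\tag{3}$$

Replacing $\mathbf c_v$ by $\mathbf c^\circ$ lowers the negative part of $\mathcal L_x$ by $kx_vg_v$ and raises the positive part by at most $\Lambda p_n(v)$. These changes add over $v$. Therefore the numbers $\eta_v=(kx_vg_v-\Lambda p_n(v))_+$ satisfy $\sum_v\eta_v\le\eta$.

Terms of (3) with $y_v\le x_v$ are nonpositive. If $x_v<y_v\le2x_v$, then

$$k(y_v-x_v)g_v\le\frac{y_v-x_v}{x_v}\big(\Lambda p_n(v)+\eta_v\big)\le3\Lambda p_n(v)\frac{y_v-x_v}{x_v+y_v}+\eta_v.$$

If $y_v>2x_v$, then $k(y_v-x_v)g_v\le3k\Lambda(y_v-x_v)^2/(x_v+y_v)$. Summing gives

$$\mathcal L_y(\theta)\le\mathcal L_x(\theta)+\eta+3k\Lambda D(x,y).$$

Exchanging $x$ and $y$ and applying this inequality to an exact minimizer of $\mathcal L_y$ gives $\min\mathcal L_x\le\min\mathcal L_y+3k\Lambda D(x,y)$. The two inequalities prove the lemma. $\square$

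#### 3.5.2 Main result

**Theorem 6.** *For every $\tau$-regular stream on at most $V$ words, every $\alpha\in(0,1]$, all $c,k,d,n$, and $R<\infty$,*

$$\mathbb E[\mathcal E_n]\le C_\alpha\,k\,(1+R^2)\min\Big\{1,\ \sqrt{\frac{\tau V}{n}}+V\Big(\frac\tau n\Big)^{\alpha}\Big\}.$$

*Proof.* Since $\mathcal E_n\le2k\Lambda$, we may assume $a_n+b_n\le1$. We first claim that

$$\bar H+\frac1n\sum_{i=1}^n\mathbb E\,Q(q_i)\le C_\alpha(a_n+b_n).\tag{4}$$

For $\alpha<1$, this follows from $H_i\le b_i$ and Lemma 2, because $\frac1n\sum_ia_i\le2a_n$ and $\frac1n\sum_ib_i\le b_n/(1-\alpha)$. For $\alpha=1$, use instead $H_i\le\min\{1,a_i^2\}\le a_i$ and $\mathbb E\,Q(q_i)=\mathbb E\|p_i-\mu\|_1\le a_i$.

The parameter $\hat\theta$ is $\eta$-optimal for $\mathcal L_{\bar q}$, with

$$\eta=1/n+2k\Lambda\|N^{\rm I}-p_n\otimes\bar q\|_1.$$

Lemma 3 with $J=\lceil1/a_n\rceil$ and (4) give

$$\mathbb E[\eta]\le Ck\Lambda\Big(a_n+\sqrt{a_n\bar H}\Big)\le C_\alpha k\Lambda(a_n+b_n).$$

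Now apply Lemma 5 from $\bar q$ to $\pi$, and again from $\pi$ to $q_n$. This yields

$$\mathcal E_n\le4\eta+12k\Lambda D(\bar q,\pi)+6k\Lambda D(q_n,\pi).$$

For every $x$, we have $D(x,\pi)\le\|p_n-\mu\|_1+Q(x)+T(x)$. By (1), (4), Lemma 2, and the convexity of $Q$ and $T$, both $D$ terms have expectation at most $C_\alpha(a_n+b_n)$. $\square$

### 3.6 Mini-batch SGNS

In mini-batch training, position $i$ uses $q_{\sigma(i)}$, where $\sigma(i)\in[i,n]$ is the end of its batch. Theorems 1, 4, and 6 hold for every deterministic nondecreasing $\sigma$ of this kind, with the same constants. Indeed, $q_{\sigma(i)}$ has the same limit as $q_i$, uniformly in $\sigma$, and all bounds in Lemma 2 are nonincreasing in $i$. Appendix A.2 proves Lemma 3 in this setting as well.

## 4 Lower Bounds

This section constructs one family of streams for each term of Theorem 6 (Sections 4.1 and 4.2) and then combines them (Section 4.3). Both families have a size parameter $m$, and we write

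$$a=\sqrt{m/n},\qquad b=m/n^\alpha.$$

### 4.1 Interchangeable words

Let $L=6000$, and let $m\ge2L$ be even. The vocabulary consists of a separator $\diamond$ and $m$ ordinary words arranged in pairs $\{v,v'\}$. Sentences of length $2L$ are drawn independently as follows, where powers denote repetition.

| Sentence | Probability |
|---|---|
| $\diamond\,v\,(v'v)^{L-1}$ | $(1-1/L-\omega)/m$ for each $v$ |
| $(\diamond\,v)^L$ | $1/(Lm)$ for each $v$ |
| $\diamond^{2L}$ | $\omega$ |

The stream concatenates the sentences, starting at a uniformly random position of the first one. We choose $\omega\in(0,1/L)$ so that $\omega=\mu_\diamond\pi_\diamond$. Appendix B.1 checks that this is possible and that the stream is $4L$-regular. The stream does not depend on $n$.

**Lemma 7.** *There is an absolute constant $R_0$ with the following property. Fix $c=k=d=1$, $\alpha\in(0,1]$, and $R\in[R_0,\infty]$. Take a sequence of pairs $(m,n)$ with $m\to\infty$ and $b\to0$, and with $n\ge m^{40}$ if $R=\infty$. Then, along some subsequence and for some $\kappa>0$, we have $\Pr[\mathcal E_n\ge\kappa a]\to1$.*

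*Sketch of proof.* Although the ordinary words are symmetric, every good solution gives them unequal negative losses. Which word receives which loss is then decided by fluctuations of relative size $a$. For a positive fraction of the words, the batch and incremental noise fluctuate in opposite directions. Exchanging their embeddings with those of other words lowers the batch loss by order $a$. Appendix B gives the full proof.

### 4.2 Rare words

Start from a *core* stream on $r\in\{1,2\}$ words. For $r=1$, it repeats a single word. For $r=2$, it is the stationary Markov chain on $\{-1,+1\}$ that keeps its state with probability $(1+\nu)/2$, where $0\le\nu\le1/2$. Independently at each position, with probability $m/n$, replace the core word by a uniform choice among $m$ rare words.

For $r=1$, the resulting words are independent. For $r=2$, correlations at lag $j$ are at most $\nu^j$, so the stream is $3$-regular.

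**Lemma 8.** *Fix $\alpha\in(0,1)$ and $R<\infty$. In each case below there is $\kappa>0$ such that $\Pr[\mathcal E_n\ge\kappa b]\to1$ along every sequence $(m,n)$ with $m\to\infty$ and the stated limits.*

1. *$r=1$, $c,k,d$ are arbitrary, $R^2\ge\log(2k)$, and $b\to b_0$ for a fixed $b_0\in(0,1/2]$.*
2. *$r=2$, $c=k=d=1$, $b\to0$, $a/b\to0$, and $\nu=\sqrt{\beta b}$ for a suitable constant $\beta=\beta(\alpha,R)>0$.*

*Sketch of proof.* Smoothing gives the rare words a share of the noise of order $b$, and this share grows as the corpus is read. Its average over time is thus smaller than its final value by a constant factor. The gap is bounded below by the concavity of the optimal loss as a function of the share. Appendix C gives the full proof.

### 4.3 Tightness

Let $\mathcal R(n,V,\tau)$ be the supremum of $\mathbb E[\mathcal E_n]$ over $\tau$-regular streams on at most $V$ words.

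**Theorem 9.** *Fix $\alpha\in(0,1)$, $\tau\ge1$, any $c,k,d$, and $\sqrt{\log(2k)}\le R<\infty$. Then $\mathcal R(n,V_n,\tau)\to0$ if and only if $V_n=o(n^\alpha)$.*

*Proof.* Sufficiency follows from Theorem 6. If $V_n\ne o(n^\alpha)$, then $V_n\ge2b_0n^\alpha$ along a subsequence, for some $b_0\in(0,1/2]$. Apply case 1 of Lemma 8 with $m=\lfloor b_0n^\alpha\rfloor$. $\square$

**Theorem 10.** *Fix $c=k=d=1$, $\alpha\in(0,1]$, and $\tau\ge24000$.*

1. *If $R_0\le R<\infty$, then for all sufficiently large $V$ and $n$,*
$$\mathcal R(n,V,\tau)=\Theta\Big(\min\Big\{1,\ \sqrt{V/n}+V/n^\alpha\Big\}\Big).$$
*The constants and the thresholds on $V$ and $n$ depend only on $\alpha$, $\tau$, and $R$.*
2. *If $R=\infty$, there is $\kappa=\kappa(\alpha)>0$ with the following property. For every sufficiently large odd $V$, some fixed $\tau$-regular stream on $V$ words has $\mu_{\min}\ge1/(2V)$ and satisfies $\Pr[\mathcal E_n\ge\kappa\sqrt{V/n}]\ge1/2$ for all large $n$.*

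*Proof.* Let $R<\infty$. There are $m_0$, $\kappa>0$, and $\delta_0\in(0,1)$ such that the streams of Section 4.1 satisfy $\Pr[\mathcal E_n\ge\kappa a]\ge1/2$ whenever $m\ge m_0$ and $b\le\delta_0$. Otherwise, counterexamples with $m\ge j$, $b\le1/j$, and $\kappa=1/j$ would form a sequence contradicting Lemma 7. For $\alpha<1$, after adjusting the constants, case 2 of Lemma 8 likewise gives $\Pr[\mathcal E_n\ge\kappa b]\ge1/2$ whenever, in addition, $a\le\delta_0b$.

Take the largest even $m\le\min\{V-2,\delta_0n^\alpha\}$. Use the first family if $a>\delta_0b$, which always holds when $\alpha=1$, and the second family otherwise. In either case, $\mathbb E[\mathcal E_n]$ is at least a constant times $a+b$. This is the lower bound in part 1, and Theorem 6 is the upper bound.

If part 2 failed, then for each $j$ we could choose an even $m\ge j$ and an arbitrarily large $n$ with $\Pr[\mathcal E_n\ge a/j]<1/2$. This again contradicts Lemma 7. $\square$

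Part 2 shows that the order $(n\mu_{\min})^{-1/2}$ in Theorem 4 cannot be improved in general.

## 5 Related Work

The closest work is that of Kaji and Kobayashi (2017), from which we take the algorithm, the two objectives, and the question. May et al. (2017) proposed another one-pass variant of SGNS. Peng et al. (2019) adapted the moment analysis to dynamic networks. They study moments of the objective difference at a fixed parameter, whereas we bound the gap at data-dependent optima from above and below.

The limits of batch training have also been studied. Kloepfer et al. (2021) prove convergence results for random-walk co-occurrences and the resulting embeddings. Lin et al. (2021) derive ergodic limits for random-walk embeddings, and Davison and Austern (2021) analyze network embeddings learned by subsampling. The comparison with a running noise distribution is not the subject of those works.

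The threshold $V^{1/\alpha}$ is known in a different problem. Jiao et al. (2017) show that $n\gg V^{1/\alpha}$ independent samples are necessary and sufficient for plug-in estimation of $\sum_v\mu_v^\alpha$ when $\alpha<1$. Acharya et al. (2017) obtain related results for Rényi entropy. The separation of frequent and rare words in Lemma 2, and the use of many words of probability about $1/n$, are standard in that literature. A bias in the normalizer does not by itself imply a gap between optimal embeddings; Lemma 8 supplies that step. The exchanges in Lemma 7 follow the idea of interchange arguments in scheduling (Smith, 1956).

## 6 Conclusion and Future Work

This paper strengthened the convergence theorem for incremental SGNS to almost sure convergence for stationary streams, and proved rates for $\tau$-regular streams. For bounded embeddings with $R^2\ge\log(2k)$ and $\alpha<1$, it identified $n\gg V^{1/\alpha}$ as the exact worst-case condition for convergence.

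The matching rates in Theorem 10 are proved only for $c=k=d=1$ and for large $R$ and $\tau$, whose thresholds we have not optimized. The exact rate for other fixed hyperparameters, or for independent words, remains open. It would also be useful to include the error caused by approximate counting with a dynamic vocabulary.

## Appendix A. Complete Proofs for the Noise Distribution

### A.1 Proof of Lemma 2

Fix $i$, and put $x_v=p_i(v)/\mu_v$ and $u_v=\pi_vx_v^\alpha$. Then

$$\mathbb E[x_v]=1,\qquad\mathbb E(x_v-1)^2\le\frac{\tau}{i\mu_v},\qquad z_i=\sum_vu_v\ge\frac1S,\qquad q_i=\frac u{z_i}.$$

**Part 1.** The inequalities $(x^{\alpha/2}-1)^2\le(\sqrt x-1)^2\le\min\{x+1,(x-1)^2\}$ give

$$\mathbb E\|\sqrt u-\sqrt\pi\|_2^2\le2H_i.\tag{5}$$

Moreover,

$$\|\sqrt{q_i}-\sqrt u\|_2=|1-\sqrt{z_i}|\le\|\sqrt u-\sqrt\pi\|_2.\tag{6}$$

Hence $\mathbb E\|\sqrt{q_i}-\sqrt\pi\|_2^2\le8H_i$. The claims follow from $T(q_i)\le2\|\sqrt{q_i}-\sqrt\pi\|_2^2$ and $\|q_i-\pi\|_1^2\le2T(q_i)$.

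**Part 2.** Jensen's inequality gives $\mathbb E[z_i]\le1$. By (5), (6), and Markov's inequality,

$$\Pr[z_i<1/2]\le\frac{2H_i}{(1-2^{-1/2})^2}\le24H_i.$$

Since $1/z_i\le S$, we get $\mathbb E[1/z_i]\le2+24SH_i\le2+24b_i$.

**Part 3.** For $x\ge0$,

$$0\le1+\alpha(x-1)-x^\alpha\le(x-1)^2.$$

The left inequality is concavity. The right one follows from $x^\alpha\ge x/(\alpha+(1-\alpha)x)$. Thus $0\le l_i(v)-u_v\le\min\{l_i(v),\pi_v(x_v-1)^2\}$, and so $\mathbb E\|l_i-u\|_1\le H_i$. Also,

$$\|q_i-u\|_1=|z_i-1|\le\|l_i-u\|_1+\Big|\sum_v\pi_v(x_v-1)\Big|.\tag{7}$$

For any set $F$ of words, Definition 2 with $g(v)=1\{v\in F\}\pi_v/\mu_v$ gives

$$\mathbb E\Big|\sum_{v\in F}\pi_v(x_v-1)\Big|\le\Big(\frac\tau i\sum_{v\in F}\frac{\pi_v^2}{\mu_v}\Big)^{1/2}.\tag{8}$$

Taking $F$ to be the whole vocabulary proves the claim.

**Part 4.** Since $|x^\alpha-1|\le|x-1|$ and $\sum_v\mu_vx_v^\alpha\le1$, we have $Q(q_i)\le\|p_i-\mu\|_1+|1/z_i-1|$. Splitting according to whether $z_i<1/2$ gives

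$$\mathbb E\,Q(q_i)\le\mathbb E\|p_i-\mu\|_1+2\,\mathbb E|z_i-1|+24SH_i.\tag{9}$$

Both expectations on the right are at most $\max_v\mathbb E|x_v-1|\le\sqrt{\tau/(i\mu_{\min})}$. This is the second claim.

For the first claim, take $F=\{v:\mu_v\ge\tau/i\}$. For $v\in F$,

$$\frac\tau i\,\frac{\pi_v^2}{\mu_v}\le\frac\tau i\,\mu_v^{2\alpha-1}\le\max\Big\{\frac\tau i,\Big(\frac\tau i\Big)^{2\alpha}\Big\},$$

so (8) is at most $a_i+b_i$. The other words contribute at most $2\sum_{v\notin F}\pi_v\le2H_i$ to the expectation of (7). Hence $\mathbb E|z_i-1|\le3H_i+a_i+b_i$. Substituting this and (1) into (9) completes the proof. $\square$

### A.2 Proof of Lemma 3

We start from the identity

$$N^{\rm I}-p_n\otimes\bar q=\frac1n\sum_i(\mathbf 1_{w_i}-\mu)\otimes(q_i-\pi)-(p_n-\mu)\otimes(\bar q-\pi).$$

By (1), Lemma 2, and the Cauchy–Schwarz inequality, the last term has expected norm at most $a_n\sqrt{32\bar H}$.

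Divide the positions into at most $J$ blocks with right endpoints $\lceil n(j/J)^2\rceil$, for $1\le j\le J$. Let $i^+$ be the right endpoint of the block containing $i$. If $q_i$ is replaced by $q_{i^+}$, the first term has expected norm at most

$$\frac1n\sum_{\text{blocks }I}\sqrt{\tau V|I|}\,\sqrt{32H_{\max I}}\le a_n\sqrt{32J\bar H}.$$

Here we used $\sum_I|I|H_{\max I}\le n\bar H$.

It remains to bound the cost of this replacement. Counts only increase, so $q_j\ge(Z_i/Z_j)q_i$ entrywise for $j\ge i$. Therefore $\|q_j-q_i\|_1\le2(1-Z_i/Z_j)\le2\log(Z_j/Z_i)$, and the cost is at most $\frac4n\sum_i\log(Z_{i^+}/Z_i)$.

For $x\in(0,1]$, let $i(x)=\lceil nx^2\rceil$ and $G(x)=\mathbb E\log(Z_n/Z_{i(x)})$. Set $G(x)=0$ for $x>1$. As $i(x)^+\le i(\min\{1,x+1/J\})$,

$$\frac1n\sum_i\mathbb E\log\frac{Z_{i^+}}{Z_i}\le\int_0^12x\big[G(x)-G(x+1/J)\big]dx=\int_0^12\min\{x,1/J\}\,G(x)\,dx.$$

Finally, $Z_i=Si^\alpha z_i$ and $b_{i(x)}\le x^{-2}$. Jensen's inequality and part 2 of Lemma 2 give

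$$0\le G(x)\le2\log(1/x)+\log(2+24x^{-2}).$$

This bound is integrable, so the expected cost is at most $C/J$.

For mini-batches, replace $q_{\sigma(i)}$ by $q_{\sigma(i^+)}$ and use $G(x)=\mathbb E\log(Z_n/Z_{\sigma(i(x))})$. The same steps apply because $\sigma$ is nondecreasing, $H_{\sigma(i)}\le H_i$, and the new $G$ is at most the old one. $\square$

## Appendix B. Proof of Lemma 7

### B.1 Properties of the stream

For $\omega\in[0,1/L]$, a sentence contains between one and four separators on average. Hence $1/(2L)\le\mu_\diamond\le2/L$. The separator is the most frequent word, so $1/(m+1)\le\pi_\diamond\le\mu_\diamond$. The continuous function $\omega-\mu_\diamond\pi_\diamond$ is therefore negative at $0$ and positive at $1/L$, and has a zero in between.

To check regularity, condition on the starting position. By independence of the sentences, the expected conditional variance of $\sum_{j\le i}g(w_j)$ is at most $2Li\,\mathbb E[g^2]$. The conditional mean over any $2L$ consecutive positions is constant. Thus only a remainder of fewer than $2L$ positions contributes to the variance of the conditional mean, which is also at most $2Li\,\mathbb E[g^2]$. This gives $\tau=4L$.

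Let $P^0$ be the symmetrized law of $(w_1,w_2)$, and let $\mathcal L^0=\mathcal L(\cdot\,;P^0,\mu\otimes\pi)$. Both $P$ and $P^0$ are supported on the pairs $(v',v)$, $(v',\diamond)$, $(\diamond,v)$, and $(\diamond,\diamond)$. With $\delta=3/L=1/2000$, every ordinary word $v$ satisfies

$$mP^0_{v'v},\ m\mu_v,\ m\pi_v\in[1-\delta,1].\tag{10}$$

Since $P^0_{\diamond\diamond}=\omega$, the choice of $\omega$ and symmetry give

$$P^0_{\diamond v}=\mu_\diamond\pi_v\quad\text{for every }v,\text{ including }\diamond.\tag{11}$$

We have $H_i\le\min\{1,2\tau m/i\}\le(2\tau m/i)^{3/4}$, so $\bar H=O(a^{3/2})$. By (1) and Lemma 2,

$$\|p_n-\mu\|_1+\|q_n-\pi\|_1+\|\bar q-\pi\|_1=O_P(a).\tag{12}$$

Every sentence is followed by $\diamond$. Up to an error $O(1/n)$, the matrix $P$ is thus a mixture of $2m+1$ fixed probability matrices, weighted by the empirical sentence frequencies. Using this fact, and Lemma 3 with $J=\lceil a^{-5/4}\rceil$, we obtain

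$$\|P-P^0\|_1=O_P(a),\qquad\|N^{\rm I}-p_n\otimes\bar q\|_1=O_P(a^{9/8}).\tag{13}$$

It follows that $\hat\theta$ is $o_P(1)$-optimal for $\mathcal L^0$. For finite $R$, this holds because the losses are bounded. For $R=\infty$, every positive weight in $\mathcal L^0$ is at least a constant times $m^{-2}$, while $a=o(m^{-2})$. Hence the weights of $\mathcal L_{\rm I}$ equal those of $\mathcal L^0$ times $1+o_P(1)$, uniformly, and the ratio argument of Theorem 1 applies. In this case we also get $\max_{w,v}\ell(s_{wv})=O_P(m^2)$ at $\hat\theta$. As $n\ge m^{40}$ implies $m^2a^{1/8}\to0$, in both cases

$$a^{9/8}\max_{w,v}\ell(s_{wv})=o_P(a).\tag{14}$$

### B.2 Structure of the incremental solution

For an ordinary word $v$, call $(\mathbf t_{v'},\mathbf c_v)$ its *unit*. Permuting the $m$ units leaves $\mathcal L^0$ unchanged. At $\hat\theta$, define

$$h_v=\sum_w\mu_w\ell(s_{wv}),\qquad\phi_v=\Big(\ell(-s_{v'v}),\ \ell(-s_{v'\diamond}),\ \sum_u\pi_u\ell(s_{v'u}),\ \ell(-s_{\diamond v})\Big).$$

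These quantities move with the unit under a permutation. We prove three properties.

**(a) For some constant $C_1$, with probability tending to one, the first three coordinates of every $\phi_v$ lie in $[0,C_1]$.**

This is immediate for finite $R$. For $R=\infty$, comparison with $\mathbf t_{v'}=0$ shows that row $v'$ contributes at most $2p_n(v')\log2+1/n=O(1/m)$ to $\mathcal L_{\rm I}$. The weights $P^0_{v'v}$, $P^0_{v'\diamond}$, and $\mu_{v'}$ are all of order $1/m$. The uniform comparison of weights in Appendix B.1 gives the claim.

**(b) For each fixed $\eta>0$, only $o_P(m)$ units have $|\phi_{v,4}-\log2|>\eta$.**

Write $\lambda(s)=\log\cosh(s/2)$, so that $\ell(\pm s)=\log2\pm s/2+\lambda(s)$. By (11), setting $\mathbf t_\diamond=0$ lowers $\mathcal L^0$ by $2\mu_\diamond\sum_v\pi_v\lambda(s_{\diamond v})$. This must be $o_P(1)$, which proves (b).

**(c) With probability tending to one, every interval of length $\delta$ misses more than $\delta m$ of the values $h_v$.**

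We first bound $\inf\mathcal L^0$ from above. Set $\mathbf t_\diamond=\mathbf c_\diamond=0$, and divide the units into levels $0,\dots,J_0+1$. Up to rounding, each end level receives one sixth of the units, and the other levels share the rest equally. For $M>1$, assign

$$(\mathbf t,\mathbf c)=\begin{cases}(-M^{1/2}\log6,\ -M^{-1/2})&\text{at level }0,\\(M^j,\ -M^{-j-1/2})&\text{at level }j,\ 1\le j\le J_0,\\(M^{J_0+1},\ M^{-J_0-1}\log6)&\text{at level }J_0+1.\end{cases}$$

Within each end level the score is $\log6$. As $M\to\infty$, the score tends to $-\infty$ when the target level exceeds the context level, and to $0$ in all remaining cases. As $m$, $M$, and $J_0$ tend to infinity in turn, the average positive loss plus the average negative loss over the units tends to

$$\Big(\frac13\log\frac76+\frac23\log2\Big)+\Big(\frac1{18}\log7+\frac{17}{36}\log2\Big)<0.949.$$

By (10), terms involving $\diamond$ add at most $3\delta\log2<0.0011$. Fix sufficiently large $J_0$ and $M$, and let $R_0$ bound the coordinates above. Then $\inf\mathcal L^0<0.951$ for all $R\ge R_0$ and all large $m$.

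Suppose now that a set $U$ of at least $(1-\delta)m$ units has its values $h_v$ in an interval of length $\delta$. Let $v_-$ and $v_+$ have the smallest and largest scalar $\mathbf c_v$ in $U$. For $u\in U$, monotonicity and nonnegativity of $\ell$ give $\ell(s_{u'u})\le\ell(s_{u'v_-})+\ell(s_{u'v_+})$. Hence every $v\in U$ satisfies

$$h_v\ge\frac{h_{v_-}+h_{v_+}}2-\delta\ge\frac{1-\delta}{2m}\sum_{u\in U}\ell(s_{u'u})-\delta.$$

The minimum of $\ell(-s)+\ell(s)/2$ is $\frac32\log3-\log2>0.9547$, attained at $s=\log2$. By (10),

$$\mathcal L^0(\hat\theta)\ge\frac{1-\delta}m\sum_{u\in U}\big[\ell(-s_{u'u})+h_u\big]\ge0.9547(1-\delta)^4-\delta>0.952.$$

Since $\hat\theta$ is $o_P(1)$-optimal for $\mathcal L^0$, this event has probability tending to zero.

### B.3 Fluctuations of the weights

For each unit, define

$$A_v=\frac ma\Big(P_{v'v}-P^0_{v'v},\ \ P_{v'\diamond}-P^0_{v'\diamond},\ \ p_n(v')-\mu_{v'},\ \ P_{\diamond v}-P^0_{\diamond v}\Big),$$

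$$X_v=\frac ma\big(q_n(v)-\pi_v\big),\qquad Y_v=\frac ma\big(\bar q(v)-\pi_v\big).$$

Pass to a subsequence along which $\omega$ and the ratio $\pi_v/\mu_v\in[1,2]$ for ordinary words converge. By symmetry and part 3 of Lemma 2, replacing each $q_i$ by $l_i$ changes $X_v$ and $Y_v$ by $O((\bar H+n^{-1/2})/a)=o(1)$ in mean absolute value. The two incomplete sentences at the ends contribute $o_P(1)$.

After these changes, each coordinate is $a$ times a sum over independent sentences. The summands are linear combinations of the centered indicators of the four sentence types containing $v$ or $v'$. Each of these types has probability of order $1/m$. The coefficients are bounded, except that in $Y_v$ an occurrence at position $j$ carries the weight $\sum_{i=j}^n1/i=\log(n/j)+O(1/j)$.

The fourth moments of the scaled summands add up to $O(m/n)\to0$, so Lyapunov's central limit theorem applies. Covariances between distinct sentence types are $O(1/m)$. Each type therefore contributes, through its unweighted and weighted counts, an independent centered Gaussian pair. Its covariance is a positive multiple of

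$$\int_0^1\begin{pmatrix}1&\log(1/x)\\ \log(1/x)&\log^2(1/x)\end{pmatrix}dx=\begin{pmatrix}1&1\\1&2\end{pmatrix},$$

which is nonsingular. Thus $(A_v,X_v,Y_v)$ converges in law to a centered Gaussian vector $(A,X,Y)$. Units from different word pairs are asymptotically independent.

The type $(\diamond\,v)^L$ contributes to $X$ and $Y$, but not to the first three coordinates of $A$. Given those three coordinates, $(X,Y)$ therefore has an everywhere positive density.

Choose $K_0$ so that all six coordinates of the limit lie in $(-K_0,K_0)$ with probability greater than $1-\delta/2$. Call a unit *typical* if its six coordinates lie in this range. Next choose $K$ with

$$(K-K_0)\delta/2\ge3(1+K_0)C_1+2.\tag{15}$$

Call a unit *reversed* if

$$|A_{v,1}|,|A_{v,2}|,|A_{v,3}|<1,\qquad|A_{v,4}|<K_1,\qquad X_v>K,\qquad Y_v<-K.$$

For a large enough constant $K_1$, this event has limiting probability $p>0$.

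By symmetry, asymptotic pairwise independence, and Chebyshev's inequality, the fractions of typical and reversed units converge in probability to their limiting probabilities. Discard the units with $|\phi_{v,4}-\log2|>1/(2K_0+2K_1)$. By (b), with probability tending to one, at least $pm/2$ reversed units and $(1-2\delta/3)m$ typical units remain.

### B.4 Exchanging units

For a permutation $\rho$, let $\hat\theta^\rho$ place the embeddings of unit $\rho(v)$ at unit $v$. Expand $p_n\otimes q_n$ and $p_n\otimes\bar q$ around $\mu\otimes\pi$. By (12)–(14), uniformly in $\rho$,

$$\mathcal L_{\rm B}(\hat\theta^\rho)=W_{\rm B}+\frac am\sum_v\big[A_v\cdot\phi_{\rho(v)}+X_vh_{\rho(v)}\big]+o_P(a),$$

$$\mathcal L_{\rm I}(\hat\theta^\rho)=W_{\rm I}+\frac am\sum_v\big[A_v\cdot\phi_{\rho(v)}+Y_vh_{\rho(v)}\big]+o_P(a),$$

where $W_{\rm B}$ and $W_{\rm I}$ do not depend on $\rho$. Exchanging units $u$ and $v$ lowers the two sums by

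$$\Gamma^{\rm B}_{uv}=(A_u-A_v)\cdot(\phi_u-\phi_v)+(X_u-X_v)(h_u-h_v),$$

$$\Gamma^{\rm I}_{uv}=(A_u-A_v)\cdot(\phi_u-\phi_v)+(Y_u-Y_v)(h_u-h_v).$$

Given a perfect matching of the units and one of the two objectives, perform all its exchanges that have positive gain. The total improvement cannot exceed $\mathcal E_n$ for $\mathcal L_{\rm B}$, or $1/n$ for $\mathcal L_{\rm I}$. Each pair belongs to a uniformly random perfect matching with probability $1/(m-1)$. Averaging over matchings gives

$$\frac1{m^2}\sum_{u<v}\big[(\Gamma^{\rm B}_{uv})_++(\Gamma^{\rm I}_{uv})_+\big]\le\frac{\mathcal E_n}a+o_P(1).\tag{16}$$

Let $u$ be a remaining reversed unit. By (c), at least $\delta m/3$ remaining typical units $v$ have $|h_u-h_v|>\delta/2$. For each of them, (a) and the discarding rule give

$$|(A_u-A_v)\cdot(\phi_u-\phi_v)|\le3(1+K_0)C_1+1.$$

Also, $X_u-X_v>K-K_0$ and $Y_u-Y_v<-(K-K_0)$. By (15), $\Gamma^{\rm B}_{uv}\ge1$ if $h_u>h_v$, and $\Gamma^{\rm I}_{uv}\ge1$ otherwise.

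No unit is both reversed and typical. With probability tending to one, the left side of (16) is therefore at least $p\delta/6$. The lemma follows with $\kappa=p\delta/7$. $\square$

## Appendix C. Proof of Lemma 8

In both cases $a=o(b)$. We write $b_0=\lim b$, which is zero in case 2.

### C.1 Noise share of the rare words

Let $\varepsilon_i$ be the total mass that $q_i$ gives to rare words, and let $U_i=\sum_{v\text{ rare}}p_i(v)^\alpha$. Since $\sum_vp_i(v)^\alpha\ge1$, we have $\varepsilon_i\le U_i$. Jensen's inequality gives $\mathbb E[U_i]\le b$.

Fix $x\in(0,1]$ and put $i=\lceil xn\rceil$. The count of a rare word is binomial with parameters $i$ and $1/n$. It converges, with its moments, to a Poisson variable $\Pi_x$ of mean $x$.

The sum $\sum_{v\text{ rare}}f_i(v)^\alpha$ is a function of the independent replacement choices. Resampling one choice changes it by at most one, and does so with probability at most $2m/n$. The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes, hence by $m$. Consequently,

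$$U_i/b\to\zeta(x):=\mathbb E\big[(\Pi_x/x)^\alpha\big]\quad\text{in }L^2.$$

The core contribution to $\sum_vp_i(v)^\alpha$ tends to $r^{1-\alpha}$ in probability. Therefore

$$\varepsilon_i/b\to y(x):=\frac{\zeta(x)}{r^{1-\alpha}+b_0\zeta(x)}\quad\text{in }L^1.$$

By dominated convergence in $x$, the rare shares of $q_n$ and $\bar q$ are $by_{\rm B}+o_P(b)$ and $by_{\rm I}+o_P(b)$, where $y_{\rm B}=y(1)$ and $y_{\rm I}=\int_0^1y(x)\,dx$.

For a Poisson process and $x<x'$, we have $\mathbb E[\Pi_x/x\mid\Pi_{x'}]=\Pi_{x'}/x'$. Thus $\zeta$ is nondecreasing, by Jensen's inequality. Also $0<\zeta(x)\le x^{1-\alpha}$, so $\zeta$ is not constant. Hence $0<y_{\rm I}<y_{\rm B}$. Let $y_*=(y_{\rm I}+y_{\rm B})/2$.

### C.2 Reduction to the core

Let $P^0$ be the pair distribution of the core. It is $P^0=1$ for $r=1$, and $P^0_{wv}=(1+\nu wv)/4$ for $r=2$. For core embeddings $\theta$, define

$$F_\varepsilon(\theta)=\sum_{w,v\text{ core}}\Big[P^0_{wv}\ell(-s_{wv})+\frac{k(1-\varepsilon)}{r^2}\ell(s_{wv})\Big]+\frac{k\varepsilon}r\min_{\|\mathbf c\|\le R}\sum_{w\text{ core}}\ell(\mathbf t_w\cdot\mathbf c),$$

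and let $\Phi(\varepsilon)=\min_\theta F_\varepsilon(\theta)$.

The core has geometrically decaying correlations, and a fraction $O_P(m/n)$ of the positions is replaced. Hence $P$ and $p_n$ are within $O_P(a)$, in $\|\cdot\|_1$, of $P^0$ and of the uniform law on the core. For $r=2$, the two core entries of $q_i$ differ by at most $|p_i(+1)^\alpha-p_i(-1)^\alpha|$, whose mean is $O(i^{-1/2})$. Finally, $\bar H=O(b)$, so Lemma 3 with $J=\lceil1/a\rceil$ gives

$$\|N^{\rm I}-p_n\otimes\bar q\|_1=O_P\big(a+\sqrt{ab}\big)=o_P(b).$$

The losses are bounded. Minimizing over the rare embeddings therefore turns $\mathcal L_{\rm B}$ and $\mathcal L_{\rm I}$ into $F_{by_{\rm B}}$ and $F_{by_{\rm I}}$, up to uniform errors $o_P(b)$. It follows that

$$\mathcal E_n\ge F_{by_{\rm B}}(\hat\theta)-\Phi(by_{\rm B})-o_P(b),\qquad F_{by_{\rm I}}(\hat\theta)\le\Phi(by_{\rm I})+o_P(b).$$

Because $F_\varepsilon$ is affine in $\varepsilon$, we have $F_{by_{\rm B}}(\hat\theta)+F_{by_{\rm I}}(\hat\theta)\ge2\Phi(by_*)$. Thus

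$$\mathcal E_n\ge2\Phi(by_*)-\Phi(by_{\rm B})-\Phi(by_{\rm I})-o_P(b).\tag{17}$$

### C.3 One core word

A target vector of norm $R$ permits any core score in $[-R^2,R^2]$. It also makes the last term of $F_\varepsilon$ as small as possible, namely $k\varepsilon\,\ell(-R^2)$. For $\varepsilon\le1/2$, the optimal core score $-\log(k(1-\varepsilon))$ is feasible because $R^2\ge\log(2k)$. Hence

$$\Phi(\varepsilon)=\gamma\big(k(1-\varepsilon)\big)+k\varepsilon\,\ell(-R^2),\qquad\gamma(x)=(1+x)\log(1+x)-x\log x.$$

This function is strictly concave, and $0<b_0y_{\rm I}<b_0y_{\rm B}\le1/3$. The right side of (17) converges in probability to a positive constant, which proves case 1.

### C.4 Two core words

Here $c=k=d=1$. Write $t=(t_+,t_-)$ for the two core targets, and put

$$\chi(t)=\log2-\min_{|x|\le R}\frac{\ell(t_+x)+\ell(t_-x)}2\ge0.$$

With $\lambda(s)=\log\cosh(s/2)$,

$$F_\varepsilon=2\log2+\frac14\sum_{w,v}\Big[(2+\nu wv-\varepsilon)\lambda(s_{wv})-\frac{\nu wv+\varepsilon}2s_{wv}\Big]-\varepsilon\chi(t).$$

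When minimizing, we may assume $\|t\|_\infty=R$. Indeed, scaling the targets up and the contexts down preserves the scores and does not decrease $\chi$. If $t=0$, we set the contexts to zero instead.

Let $\varepsilon=by$ for fixed $y>0$, and recall that $\nu^2=\beta b$. For fixed $t$, the optimal contexts make the displayed sum nonpositive, which forces $\max|s_{wv}|=O(\sqrt b)$. In that range the middle term equals

$$\frac14\sum_{w,v}\Big[\frac{s_{wv}^2}4-\frac{\nu wv\,s_{wv}}2\Big]+O(b^{3/2}).$$

The quadratic is minimized by contexts of size $O(\sqrt b)$, which are feasible. Its minimum is $-\nu^2\psi(t)$, where

$$\psi(t)=\frac{(t_+-t_-)^2}{8(t_+^2+t_-^2)}.$$

These estimates are uniform in $t$, so

$$\Phi(by)=2\log2-b\beta\,\Psi(y/\beta)+O(b^{3/2}),\qquad\Psi(x)=\max_{\|t\|_\infty=R}\big[\psi(t)+x\chi(t)\big].$$

The function $\Psi$ is convex. If it were affine on $(0,\infty)$, its behavior at $0$ and at infinity would give $\Psi(x)=\max\psi+x\max\chi$. Then $\psi$ and $\chi$ would have a common maximizer. This is impossible: $\psi$ is maximal only when $t_+=-t_-$, where $\chi=0$, while $\chi(R,R)>0$.

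Hence there is $x_0>0$ such that $\Psi$ is not affine on any neighborhood of $x_0$. Choose $\beta=y_*/x_0$, noting that $y_{\rm I}$ and $y_{\rm B}$ do not depend on $\beta$. A convex function that meets its chord at the midpoint of an interval is affine on that interval, so

$$\Psi(y_{\rm B}/\beta)+\Psi(y_{\rm I}/\beta)-2\Psi(y_*/\beta)>0.$$

By (17), $\mathcal E_n$ is at least a positive constant times $b$, minus $o_P(b)$. This proves case 2. $\square$
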